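\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\begin{document}
\title{Uniform convergence rates and a sharp momentum threshold\\
for a gradient algorithm with energy and momentum}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The AGEM algorithm of Liu and Tian is a momentum method whose step is scaled by an energy variable approximating $\sqrt{f+c}$. Its known guarantees degenerate when the initial value of $f$ is large or the shift $c$ is close to $-\inf f$. We obtain guarantees that are uniform in both, for $L$-smooth objectives satisfying the Polyak--{\L}ojasiewicz condition with constant $\mu$. For the limiting ODE system, the objective gap decays with exponent $2\mu/(1+\epsilon(L+\mu))$ and an absolute prefactor, for every momentum parameter $\epsilon>0$. This removes the smallness condition on $\epsilon$ from the known theorem and improves its exponent by an unbounded factor. For the discrete algorithm we find a sharp threshold $\beta^*=(L-\mu)/(L+\mu)$ for the momentum. Above it, a step size depending only on $\beta,\mu,L$ gives convergence for every starting point and every shift. Below it, there is a single smooth objective on which each sufficiently small step size stalls, away from the minimizer, for an open set of starting points.
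\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{min}
\min_{\theta\in\R^n}f(\theta)
\end{equation}
for a smooth, possibly non-convex function with $f^*=\inf f>-\infty$. Choose a shift $c>-f^*$ and let $F=\sqrt{f+c}$. The algorithm AGEM of Liu and Tian \cite{LT} reads
\begin{subequations}\label{agem}
\begin{align}
v_k&=\beta v_{k-1}+(1-\beta)\nabla F(\theta_k),\qquad v_{-1}=0,\\
r_{k+1}&=\frac{r_k}{1+2\eta|v_k|^2},\qquad r_0=F(\theta_0),\\
\theta_{k+1}&=\theta_k-2\eta r_{k+1}v_k,
\end{align}
\end{subequations}
with step size $\eta>0$ and momentum $\beta\in[0,1)$. The case $\beta=0$ is the method AEGD \cite{AEGD}. Sending $\eta\to0$ with $\epsilon=\beta\eta/(1-\beta)$ fixed leads to the system
\begin{equation}\label{ode}
\epsilon\dot v=-v+\nabla F(\theta),\qquad \dot r=-2r|v|^2,\qquad \dot\theta=-2rv,
\end{equation}
with $(v,r,\theta)(0)=(0,F(\theta_0),\theta_0)$.

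In both models the energy $r$ decreases to a limit $r^*$. This makes the method stable, but it also means that the motion can stop before a critical point is reached. The existing analysis measures this risk by the ratio of
\[
F^*=\sqrt{f^*+c}\qquad\text{to}\qquad F_0=F(\theta_0).
\]
Suppose that $f$ satisfies the Polyak--{\L}ojasiewicz (PL) condition with constant $\mu$ and that $D^2f\le LI$. The main rate theorem of Liu and Tian \cite[Theorem 6.1]{LT} asserts that, for $\delta\in(0,1)$, the solution of \eqref{ode} obeys
\begin{equation}\label{old}
\frac{f(\theta(t))-f^*}{f(\theta_0)-f^*}\le
\exp\Big(-\frac{2\mu r^*t}{(2-\delta)F_0}\Big)+\frac{2\mu\epsilon}{\delta(2-\delta)}e^{-\delta t/\epsilon},
\end{equation}
provided that
\begin{equation}\label{oldeps}
\epsilon\le\min\Big\{\frac{\delta(1-\delta)F^*}{2LF_0},\
\frac{(2-\delta)(1-\delta)}{2\mu}\Big(1+\frac{F^*r^*}{F_0^2}\Big)\Big\}.
\end{equation}
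The exponent and the admissible range of $\epsilon$ both vanish as $F^*/F_0\to0$. For the algorithm itself, \cite[Theorem 3.1]{LT} gives $r^*>0$ and $\nabla f(\theta_k)\to0$ for general coercive objectives, without a rate. Even for a quadratic with largest eigenvalue $L$, the step size allowed by that proof is at most $4L^{-1}(F^*/F_0)^2$. Our purpose is to determine, under the PL condition, how much of this dependence on $F^*/F_0$ is real.

\medskip
\noindent{\bf Contributions.} Let $\beta^*=(L-\mu)/(L+\mu)$.
\begin{enumerate}[(1)]
\item For \eqref{ode} we prove, for all $\epsilon>0$, all $\theta_0$ and all $c>-f^*$, that
\[
f(\theta(t))-f^*\le25\,(f(\theta_0)-f^*)\exp\Big(-\frac{2\mu t}{1+\epsilon(L+\mu)}\Big)
\]
(Theorem \ref{thm:ode}). Wherever \eqref{oldeps} holds, this exponent is more than $F_0/r^*$ times the one in \eqref{old}. It is asymptotically optimal as $\epsilon\to0$.
\item For \eqref{agem} with $\beta>\beta^*$ and $\|D^2f\|\le L$, we give an explicit $\eta^*(\beta,\mu,L)$ below which the energy stays positive and $f(\theta_k)\to f^*$, for all $\theta_0$ and $c$. We also obtain linear rates for the discrete iterates (Theorem \ref{thm:above}).
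\item The threshold $\beta^*$ is sharp. For each $\beta<\beta^*$ we construct one objective on which no small step size works for all starting points (Theorem \ref{thm:below}).
\end{enumerate}

\subsection{Related works}
{\bf Lower bounds on the energy.}
Energy-adaptive methods have been developed with momentum \cite{AEGDM,SGEM,LT}, with preconditioning \cite{LNTY}, and with other energy functions \cite{FL}. For the method without momentum, Feng and Liu \cite[Lemma 3.3 and Remark 3.4]{FL} prove $r^*>0$ when $\eta<4L^{-1}(F^*/F_0)^2$, by estimating the gap $F(\theta_k)-r_k$. We follow a corrected version of the same gap. In the lower bound of \cite{SGEM}, momentum enters as an error that grows with $\beta$. For AGEM we find the opposite effect: enough momentum compensates for the discretization error.

\medskip
\noindent{\bf Momentum under the PL condition.}
Gradient flow has the exponent $2\mu$ under the PL condition \cite{P63}. Explicit global rates for the heavy ball equation are due to Apidopoulos, Ginatta and Villa \cite{AGV}, and sharp local rates are proved in \cite{KW,FY}. These results do not cover \eqref{ode}, in which the force $\nabla f$ carries a variable factor $r/F$.

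\medskip
\noindent{\bf Techniques.}
The function $Q=F+\epsilon r|v|^2$ and its relation to $r$ come from \cite{LT}. The use of a cross term $\langle\nabla f,v\rangle$ comes from \cite{AGV,LT}. We add a functional, \eqref{V}, whose derivative is estimated without any upper bound on $r/F$. In discrete time we use a weighted trapezoidal rule, whose error bound is a linearized form of the interpolation inequality for smooth functions in \cite{THG}. Building an objective around a prescribed orbit is a familiar device in worst-case analysis; see \cite{CGT}.

\medskip
Section 2 fixes the assumptions. Sections 3 and 4 treat the algorithm above and below the threshold. Section 5, which is independent of these two, proves the rate for the ODE system. Section 6 lists what remains open.

\section{Assumptions and basic bounds}
The following hypotheses are in force in all sections. Coercivity is not needed.

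\begin{assumption}\label{asp}
The function $f$ in \eqref{min} and the shift $c$ satisfy:
\begin{enumerate}[(1)]
\item $f\in C^2(\R^n)$, $f^*=\inf f$ is finite, and $f^*+c>0$;
\item (PL condition) for some $\mu>0$, $|\nabla f|^2\ge2\mu(f-f^*)$ on $\R^n$.
\end{enumerate}
\end{assumption}

Write $W=f-f^*=F^2-(F^*)^2$. Differentiating $F^2=f+c$ gives
\begin{equation}\label{D2F}
\nabla F=\frac{\nabla f}{2F},\qquad D^2F=\frac{D^2f-2\nabla F\otimes\nabla F}{2F},
\end{equation}
so the PL condition takes the form
\begin{equation}\label{PLF}
2|\nabla F|^2\ge\mu\frac{W}{F^2}=\mu\Big(1-\frac{(F^*)^2}{F^2}\Big).
\end{equation}

For $L\ge\mu$, let $\mathcal F_{\mu,L}$ be the class of such functions $f$ that also satisfy $\|D^2f\|\le L$ on $\R^n$, and let $\kappa=L/\mu$. In this class, $f^*\le f(\theta-\nabla f(\theta)/L)\le f(\theta)-|\nabla f(\theta)|^2/(2L)$. With \eqref{D2F} this yields
\begin{equation}\label{upper}
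2|\nabla F|^2\le L,\qquad \|D^2F\|\le L/F.
\end{equation}

For the algorithm we use the parameters
\begin{equation}\label{par}
B=\frac{1+\beta}{1-\beta},\qquad b=\frac{2\beta}{1-\beta^2}=\frac12\Big(B-\frac1B\Big),\qquad \xi=B\eta L.
\end{equation}
Note that $\beta>\beta^*$ if and only if $B>\kappa$. We abbreviate $F_k=F(\theta_k)$, $W_k=W(\theta_k)$ and $g_k=\nabla F(\theta_k)$.

\section{Solution properties above the momentum threshold}
This section shows that for $\beta>\beta^*$ one step size serves the whole class $\mathcal F_{\mu,L}$.

\begin{theorem}\label{thm:above}
Let $f\in\mathcal F_{\mu,L}$, $\beta^*<\beta<1$, and
\[
0<\eta\le\eta^*:=\frac{B-\kappa}{100B^2L}.
\]
For every $\theta_0$ and every $c>-f^*$, the iterates of \eqref{agem} have the following properties.
\begin{enumerate}[(1)]
\item Energy bound: $F_k\le(1+2\xi)r_k$ for all $k$. In particular, $F_k\le1.02F_0$ and $r^*\ge F^*/1.02>0$.
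\item Convergence: $\sum_kW_k<\infty$, so that $f(\theta_k)\to f^*$. Moreover,
\begin{equation}\label{best}
\min_{j\le k}W_j\le\max\Big\{f^*+c,\ 1.05\,W_0\Big(1+\frac{\eta\mu}{B^2}\Big)^{-k}\Big\}.
\end{equation}
\item Linear rate: if $\zeta:=\max\{2\xi,\,7\xi^2F_0/F^*\}<1/6$, then $W_k$ is non-increasing and
\[
W_k\le W_0\exp\big(-2\mu(1-6\zeta)(k\eta-\epsilon)\big),\qquad \epsilon=\frac{\beta\eta}{1-\beta}.
\]
\end{enumerate}
\end{theorem}

\begin{remark}
Parts (1) and (2) place no condition on $F^*/F_0$. For fixed $\beta,\mu,L$, part (3) allows step sizes of order $(F^*/F_0)^{1/2}$, compared with the order $(F^*/F_0)^2$ in \cite{LT,FL}.
\end{remark}

We prepare the proof with two lemmas, valid for $f\in\mathcal F_{\mu,L}$ and any $\beta\in[0,1)$. Set
\[
d_k=r_k-r_{k+1}=2\eta r_{k+1}|v_k|^2,\qquad \Delta_k=\theta_{k+1}-\theta_k,\qquad
\phi_k(t)=F(\theta_k+t\Delta_k),\quad t\in[0,1],
\]
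and define the energy surplus
\begin{equation}\label{S}
S_k=r_k-F_k-a_kr_k,\qquad a_k=b\eta\langle v_k,v_{k-1}\rangle.
\end{equation}
Then $S_0=0$. By \eqref{upper} and (\ref{agem}a) we have $2|v_k|^2\le L$. Therefore
\begin{equation}\label{basic}
d_k\le\eta Lr_{k+1},\qquad |\Delta_k|^2=2\eta r_{k+1}d_k,\qquad |\phi_k'|\le\xi r_{k+1},\qquad |a_k|\le\xi/4.
\end{equation}
We call step $k$ \emph{$\Gamma$-regular} if $r_{k+1}\le\Gamma\phi_k(t)$ for all $t\in[0,1]$. For such a step, \eqref{upper} gives
\begin{equation}\label{reg}
|\nabla F(\theta_k+t\Delta_k)-g_k|\le2\Gamma\eta L|v_k|,\qquad |\phi_k''(t)|\le2\Gamma\eta Ld_k.
\end{equation}
Finally, let $w=1/(1+\beta)=(1+B^{-1})/2$, so that
\begin{equation}\label{omega}
\int_0^1(w-t)\,dt=\frac1{2B},\qquad \omega:=\int_0^1|w-t|\,dt=\frac{1+B^{-2}}4\le\frac12.
\end{equation}

\begin{lemma}\label{lem:S}
For every $k\ge0$,
\begin{equation}\label{dS}
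S_{k+1}-S_k=a_kd_k-\int_0^1(w-t)\phi_k''(t)\,dt.
\end{equation}
If step $k$ is $\Gamma$-regular, then $|S_{k+1}-S_k|\le(\Gamma+\frac14)\xi d_k$.
\end{lemma}

\begin{proof}
Integration by parts gives
\[
F_{k+1}-F_k=\langle wg_k+(1-w)g_{k+1},\Delta_k\rangle+\int_0^1(w-t)\phi_k''(t)\,dt.
\]
From $(1-\beta)g_k=v_k-\beta v_{k-1}$ we get
\[
wg_k+(1-w)g_{k+1}=v_k+\frac b2(v_{k+1}-v_{k-1}).
\]
The inner product above therefore equals $-d_k-r_{k+1}(a_{k+1}-a_k)$. Substitution into \eqref{S} proves \eqref{dS}. The last assertion follows from \eqref{basic}--\eqref{omega} and $\eta L\le\xi$.
\end{proof}

\begin{lemma}\label{lem:track}
Let $4\Gamma\xi\le1$ and $z_k=\beta^k+4\Gamma\xi(1-\beta^k)\le1$. If steps $0,\dots,k-1$ are $\Gamma$-regular, then
\[
|v_{k-1}-g_k|\le z_k|g_k|,\qquad |v_k-g_k|\le\beta z_k|g_k|.
\]
\end{lemma}

\begin{proof}
Since $v_k-g_k=\beta(v_{k-1}-g_k)$, the first bound implies the second. The first holds for $k=0$, because $z_0=1$. Suppose that it holds for $k$ and that step $k$ is $\Gamma$-regular. Then $|v_k|\le(1+\beta)|g_k|$, and \eqref{reg} gives
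\[
|g_{k+1}-g_k|\le\rho|g_k|,\qquad \rho=2\Gamma\eta L(1+\beta)=2\Gamma\xi(1-\beta).
\]
As $z_{k+1}=\beta z_k+2\rho\le1$, we conclude that
\[
|v_k-g_{k+1}|\le(z_{k+1}-\rho)|g_k|\le z_{k+1}(1-\rho)|g_k|\le z_{k+1}|g_{k+1}|.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:above}]
Put $\sigma=1-\kappa/B\in(0,1)$. The condition on $\eta$ says that $\xi\le\sigma/100$.

\medskip
(1) Suppose the claim fails, and let $N\ge1$ be the first index with $F_N>(1+2\xi)r_N$. Take $\Gamma=1+4\xi\le1.04$. By \eqref{basic},
\begin{equation}\label{imp}
F_{k+1}>(1-2\xi)r_{k+1}\ \Longrightarrow\ \phi_k\ge(1-3\xi)r_{k+1}\ \Longrightarrow\ \text{step $k$ is $\Gamma$-regular}.
\end{equation}
We distinguish two cases.

\smallskip
(i) \emph{$F_m\le(1-2\xi)r_m$ for some $m<N$.} Choose the largest such $m$. Then $S_m\ge\frac74\xi r_m$, and steps $m,\dots,N-1$ are $\Gamma$-regular by \eqref{imp}. Lemma \ref{lem:S} gives $S_N\ge S_m-1.29\,\xi r_m>0$. Hence $F_N<(1+\xi/4)r_N$, which contradicts the choice of $N$.

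\smallskip
(ii) \emph{$F_k>(1-2\xi)r_k$ for all $k\le N$.} Now all steps $k<N$ are $\Gamma$-regular. For these steps we also have
\[
\phi_k\le F_k+\xi r_{k+1}\le\big((1+2\xi)(1+\xi)+\xi\big)r_{k+1}\le\frac{r_{k+1}}{1-4\xi}.
\]
Thus
\begin{equation}\label{near}
\Big|\frac{r_{k+1}}{\phi_k(t)}-1\Big|\le4\xi\qquad(k<N,\ 0\le t\le1).
\end{equation}
We claim that for $k<N$,
\begin{equation}\label{key}
S_{k+1}-S_k\ge\omega\eta L\,d_k\Big(\sigma-30\xi-4\beta^k-\frac{2(F^*)^2}{F_k^2}\Big).
\end{equation}
Both sides vanish if $v_k=0$. Otherwise let $u=v_k/|v_k|$. By \eqref{D2F} and \eqref{basic},
\[
\phi_k''(t)=\eta d_k\frac{r_{k+1}}{\phi_k(t)}\big(H(t)-P(t)\big),\qquad
H=\langle D^2f\,u,u\rangle,\quad P=2\langle\nabla F,u\rangle^2,
\]
where $H$ and $P$ are evaluated at $\theta_k+t\Delta_k$. We have $|H|\le L$ and $0\le P\le L$. Also $|P(t)-P(0)|\le4\Gamma\xi L$, by \eqref{upper} and \eqref{reg}. Together with \eqref{near}, this shows that $\phi_k''(t)/(\eta d_k)$ differs from $H(t)-P(0)$ by at most $(8+4\Gamma)\xi L\le13\xi L$. Equations \eqref{dS} and \eqref{omega} then give
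\begin{equation}\label{key1}
S_{k+1}-S_k\ge\eta d_k\Big(b\langle v_k,v_{k-1}\rangle+\frac1B\langle g_k,u\rangle^2-\omega L(1+13\xi)\Big).
\end{equation}
Let $e=v_{k-1}-g_k$, so that $|e|\le z_k|g_k|$ by Lemma \ref{lem:track}. Then
\begin{align*}
\langle v_k,v_{k-1}\rangle&=\langle g_k+\beta e,g_k+e\rangle\ge(|g_k|-\beta|e|)(|g_k|-|e|)\ge(1-z_k)^2|g_k|^2,\\
\langle g_k,u\rangle^2&=|g_k|^2-\operatorname{dist}(g_k,\R v_k)^2\ge(1-z_k^2)|g_k|^2\ge(1-z_k)^2|g_k|^2.
\end{align*}
Since $b+1/B=2B\omega$, inequality \eqref{key1} implies
\[
S_{k+1}-S_k\ge\omega\eta d_k\big(2B(1-z_k)^2|g_k|^2-L(1+13\xi)\big).
\]
The threshold enters at this point. We have $B\mu=L/(1-\sigma)\ge(1+\sigma)L$, so \eqref{PLF} yields
\[
2B(1-z_k)^2|g_k|^2\ge(1+\sigma)L(1-z_k)^2\Big(1-\frac{(F^*)^2}{F_k^2}\Big)
\ge L\Big(1+\sigma-4z_k-\frac{2(F^*)^2}{F_k^2}\Big).
\]
As $4z_k\le4\beta^k+17\xi$, the claim \eqref{key} follows.

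We now sum \eqref{key} over $k<N$. First, $\sum_k\beta^kd_k\le\eta Lr_0/(1-\beta)\le\xi r_0$. Second, $F_k^2\ge(1-2\xi)^2r_kr_{k+1}$, and $F^*\le F_N\le r_N/(1-4\xi)$ by \eqref{near}. Hence
\[
\sum_{k<N}\frac{(F^*)^2d_k}{F_k^2}\le\frac{(F^*)^2}{(1-2\xi)^2}\sum_{k<N}\Big(\frac1{r_{k+1}}-\frac1{r_k}\Big)
\le\frac{r_N}{(1-2\xi)^2(1-4\xi)^2}\le1.2\,r_N.
\]
Using $34\xi\le\sigma<1$ and $\omega\eta L\le\xi/2$, we arrive at
\[
S_N\ge\omega\eta L\big((\sigma-30\xi)(r_0-r_N)-4\xi r_0-2.4\,r_N\big)\ge-3.4\,\omega\eta Lr_N\ge-1.7\,\xi r_N.
\]
By \eqref{S}, $F_N\le(1+1.95\,\xi)r_N$. This is again a contradiction, and (1) is proved.

\medskip
(2) The function $\varphi(x)=\log(1+2\eta x^2)$ is increasing and convex on $[0,\sqrt{L/2}]$, because $\eta L\le1$. From (\ref{agem}a) we have $|g_j|/B\le w|v_j|+(1-w)|v_{j-1}|$. Consequently
\[
\sum_{j<k}\varphi(|g_j|/B)\le\sum_{j<k}\varphi(|v_j|)=\log\frac{r_0}{r_k}.
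\]
Combining this with \eqref{PLF} and part (1), we obtain
\begin{equation}\label{prod}
F^*\le F_k\le1.02\,F_0\prod_{j<k}\Big(1+\frac{\eta\mu}{B^2}\,\frac{W_j}{F_j^2}\Big)^{-1}.
\end{equation}
Thus $\sum_jW_j/F_j^2<\infty$. Since $F_j\le1.02F_0$, also $\sum_jW_j<\infty$.

Let $\tau=\min_{j\le k}W_j$. The map $x\mapsto x/(x+(F^*)^2)$ is increasing, so
\[
\tau=\frac{\tau}{\tau+(F^*)^2}\,\big(\tau+(F^*)^2\big)\le\frac{W_0}{F_0^2}F_k^2.
\]
If $\tau\ge f^*+c$, then $W_j/F_j^2\ge1/2$ for all $j\le k$. Squaring \eqref{prod} and using $(1+x/2)^2\ge1+x$ gives \eqref{best}.

\medskip
(3) We first show that every step is $\Gamma$-regular with $\Gamma=\max\{2,7\xi F_0/F^*\}=\zeta/\xi$. If $r_{k+1}<7\xi r_0$, this follows from $\phi_k\ge F^*$. The steps with $r_{k+1}\ge7\xi r_0$ form an initial segment, and they are $2$-regular by induction. Indeed, if steps $0,\dots,k-1$ are $2$-regular, then $S_k\le\frac94\xi r_0$ by Lemma \ref{lem:S}, and so
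\[
\phi_k\ge r_k-a_kr_k-S_k-\xi r_{k+1}\ge r_{k+1}-\tfrac72\xi r_0\ge\tfrac12r_{k+1}.
\]

Since $4\Gamma\xi=4\zeta<1$, Lemma \ref{lem:track} applies for all $k$. It gives
\[
\langle g_k,v_k\rangle-\frac{\Gamma\eta L}2|v_k|^2\ge\big(1-\beta z_k-(1-\beta)\zeta\big)|g_k|^2\ge(1-z_{k+1})|g_k|^2,
\]
where $1-z_{k+1}=(1-4\zeta)(1-\beta^{k+1})$. By the $L$-smoothness of $f$ and $r_{k+1}\le\Gamma F_k$,
\[
W_{k+1}\le W_k-4\eta r_{k+1}F_k\Big(\langle g_k,v_k\rangle-\frac{\Gamma\eta L}2|v_k|^2\Big).
\]
Part (1) and \eqref{basic} imply $r_{k+1}\ge(1-3\xi)F_k\ge(1-\frac32\zeta)F_k$, and \eqref{PLF} says $4F_k^2|g_k|^2\ge2\mu W_k$. Therefore
\[
W_{k+1}\le\big(1-2\eta\mu(1-6\zeta)(1-\beta^{k+1})\big)W_k.
\]
We iterate this and use $\eta\sum_{j\ge0}\beta^{j+1}=\epsilon$.
\end{proof}

\section{Energy collapse below the momentum threshold}
When $\beta<\beta^*$, the conclusion of Theorem \ref{thm:above} fails even if $\eta^*$ may depend on $f$ and $c$.

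\begin{theorem}\label{thm:below}
Let $0<\mu<L$ and $0\le\beta<\beta^*$. There exist $\eta_0>0$ and a coercive function $f\in C^\infty(\R)\cap\mathcal F_{\mu,L}$ with $f^*=0$ such that the following holds for $c=1$. For every $\eta\in(0,\eta_0)$ there is a non-empty open set of starting points from which \eqref{agem} satisfies
\[
r_k\to0,\qquad \theta_k\to\theta_\infty,\qquad f'(\theta_\infty)\ne0.
\]
\end{theorem}

The construction has three steps. For one step size, we place ripples between consecutive iterates so that $F$ decreases more slowly than $r$. We then show that the resulting failure survives perturbations. Finally, we join countably many such pieces.

\begin{proof}
Since $B<\kappa$, we can fix $q\in(\mu,L/B)$. Let $s=\sqrt{q/2}$. The tent function $\min\{(L+q)t,(L-q)(1-t)\}$ on $[0,1]$ has integral
\[
\frac{L^2-q^2}{4L}=\frac q4\Big(\frac Lq-\frac qL\Big)>\frac q4\Big(B-\frac1B\Big)=bs^2.
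\]
Shrinking it slightly and mollifying, we obtain $\psi\in C_c^\infty(0,1)$ and $\delta\in(0,1)$ with
\begin{equation}\label{psi}
\psi\ge0,\qquad \max|q-\psi'|<L,\qquad (1-\delta)M>bs^2,\quad\text{where } M=\int_0^1\psi.
\end{equation}
The constants in $O(\eta)$ below depend only on these choices.

\medskip
Step 1: One step size. Let $(v_k,r_k,\theta_k)$ be given by the recursion \eqref{agem} with $\theta_0=0$, $r_0=1$, and with every gradient replaced by $s$. Then $v_k=(1-\beta^{k+1})s$ and $r_k\to0$. The step lengths $\ell_k=\theta_k-\theta_{k+1}=2\eta r_{k+1}v_k$ satisfy $v_k\ell_k=d_k$ and
\[
0\le s\ell_k-d_k\le2\eta s^2\beta^{k+1}(1-\beta^{k+1}).
\]
The right-hand sides add up to $\eta bs^2$. Hence
\begin{equation}\label{orbit}
r_k-\eta bs^2\le1+s\theta_k\le r_k,
\end{equation}
and $\theta_k$ decreases to a finite limit $\theta_\infty$.

Let $N$ be the first index with $r_N\le\delta$. Define $G\in C^\infty(\R)$ by $G(0)=1$,
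\[
G'(\theta_{k+1}+t\ell_k)=s-\eta v_k\psi(t)\qquad(0\le k<N,\ 0\le t\le1),
\]
and $G'=s$ elsewhere. Then, for all $k$,
\begin{equation}\label{Gk}
G'(\theta_k)=s,\qquad G(\theta_k)=1+s\theta_k+\eta M(1-r_{\min\{k,N\}}).
\end{equation}
By \eqref{psi} and \eqref{orbit},
\[
G(\theta_\infty)\ge\eta\big((1-\delta)M-bs^2\big)>0.
\]
Choose $\theta_-<\theta_\infty$ with $G(\theta_-)>0$. We call the restriction of $G$ to $[\theta_-,1]$ the \emph{block} for $\eta$. It is affine with slope $s$ near both ends.

We have $G'=s+O(\eta)$, so $G$ is increasing for small $\eta$. For $k<N$ we have $d_k\le\eta q$ and $r_{k+1}\ge\delta/(1+\eta q)$. Hence \eqref{orbit} and \eqref{Gk} give $G/r_{k+1}=1+O(\eta)$ on $[\theta_{k+1},\theta_k]$. On this interval $G''=-\psi'(t)/(2r_{k+1})$, and so
\[
(G^2)''=2(G')^2+2GG''=q-\psi'(t)+O(\eta).
\]
Elsewhere $(G^2)''=q$. Thus there is $\eta_0>0$ such that, for $\eta<\eta_0$, the block satisfies
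\begin{equation}\label{block}
G>0,\qquad G'\ge\sqrt{\mu/2},\qquad |(G^2)''|\le L.
\end{equation}
By \eqref{Gk} and $G(0)=r_0$, the prescribed sequence is the AGEM orbit for $F=G$.

\medskip
Step 2: Perturbations. Let $\nu=(1-\beta)\sqrt{\mu/2}$, and choose $m$ so large that
\begin{equation}\label{trap}
\theta_m-r_m/\nu>\theta_-.
\end{equation}
Keep $G$ fixed, and vary the step size and the starting point. By continuity, there are open intervals $J_\eta\ni\eta$ and $U_\eta\ni0$ such that, for step sizes in $J_\eta$ and starting points in $U_\eta$, the iterates $\theta_0,\dots,\theta_m$ lie in $(\theta_-,1)$ and \eqref{trap} holds.

Consider such a perturbed orbit, and suppose that $\theta_0,\dots,\theta_k\in(\theta_-,1)$ for some $k\ge m$. Then $v_j\ge\nu$ for $j\le k$ by \eqref{block}, so
\[
\theta_k>\theta_{k+1}=\theta_m-\sum_{j=m}^k\frac{d_j}{v_j}\ge\theta_m-\frac{r_m}\nu>\theta_-.
\]
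By induction the orbit stays in the block and converges there. Since $v_k\ge\nu$ for all $k$, we also have $r_k\to0$.

\medskip
Step 3: A single objective. Select a sequence $(\eta_j)$ in $(0,\eta_0)$ such that the intervals $J_{\eta_j}$ cover $(0,\eta_0)$. For $\alpha>0$ and $\tau\in\R$, replacing $G(\theta)$ by $\alpha G((\theta-\tau)/\alpha)$ preserves \eqref{block} and the end slopes. It maps an orbit $(v_k,r_k,\theta_k)$ to the orbit $(v_k,\alpha r_k,\tau+\alpha\theta_k)$ with the same step size.

Let $\chi:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Define $F>0$ on $(-\infty,3R]$ by
\[
F(\theta)^2=\frac q2\theta^2+\chi(\theta/R),
\]
with $R$ so large that $\mu\le(F^2)''\le L$. Then $F$ has minimum $F(0)=1$, and $F=s\theta$ on $[2R,3R]$. Extend $F$ to the right as follows. For $j=1,2,\dots$, append a segment of slope $s$ over an interval of length one. Then append the block for $\eta_j$, rescaled and translated so that its left endpoint joins the graph already built.

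This defines $F\in C^\infty(\R)$. The function $f=F^2-1$ is coercive, with $f^*=0$ and $|f''|\le L$. On $(-\infty,3R]$ the PL inequality follows from $\mu$-strong convexity. On $[3R,\infty)$ we have $(f')^2=4F^2(F')^2\ge2\mu F^2>2\mu f$. So $f\in\mathcal F_{\mu,L}$, and no block contains a critical point. Each $\eta\in(0,\eta_0)$ lies in some $J_{\eta_j}$, and Step 2 applied to the $j$-th block finishes the proof.
\end{proof}

\section{Convergence rate of the ODE system}
In continuous time no threshold occurs, and a uniform rate holds for every $\epsilon$. As in \cite{LT}, only an upper bound for the Hessian on a sublevel set is required.

\begin{theorem}\label{thm:ode}
Let Assumption \ref{asp} hold, and let $L\ge\mu$ be such that $D^2f\le LI$ on $\{f\le f(\theta_0)\}$. For every $\epsilon>0$, the solution of \eqref{ode} exists for all $t\ge0$ and satisfies
\begin{equation}\label{rate}
f(\theta(t))-f^*\le25\,(f(\theta_0)-f^*)\,e^{-\lambda t},\qquad \lambda=\frac{2\mu}{1+\epsilon(L+\mu)}.
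\end{equation}
\end{theorem}

The requirement $L\ge\mu$ is automatic unless $\theta_0$ is a minimizer, as one sees by taking a gradient step from $\theta_0$.

\begin{remark}[Comparison with \cite{LT}]
Under \eqref{oldeps} we have $\epsilon(L+\mu)\le2\epsilon L<1-\delta$. Hence $\lambda>2\mu/(2-\delta)$, which is $F_0/r^*$ times the first exponent in \eqref{old}. This gain is unbounded. Indeed, for $f\in\mathcal F_{\mu,L}$ we have $2|v|^2\le L$, and integrating \eqref{dQ} below gives $r^*-F^*\le\epsilon LF_0/2\le F^*/16$.

We compare only the exponents, because the coefficients in \eqref{old} need a correction. Take $f=\theta^2/2$, $\theta_0\ne0$, $\delta=1-3\epsilon F_0/F^*$ and $t=\epsilon\to0$. Then \eqref{oldeps} holds. The left side of \eqref{old} is $1-2\epsilon/e+O(\epsilon^2)$, and the right side is $1-2\epsilon(r^*/F_0-1/e)+O(\epsilon^2)$. The latter is smaller when $F^*/F_0>2/e$.
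\end{remark}

\begin{remark}[Comparison with the heavy ball equation]
In the variables $(\sqrt c\,v,r/\sqrt c,\theta)$, system \eqref{ode} tends to $\epsilon\ddot\theta+\dot\theta+\nabla f(\theta)=0$ as $c\to\infty$. The example $f=\mu\theta^2/2$ therefore shows that no bound uniform in $c$ can have an exponent above $\epsilon^{-1}\operatorname{Re}(1-\sqrt{1-4\epsilon\mu})$. Thus $\lambda$ is asymptotically optimal as $\epsilon\to0$, and also as $\epsilon\to\infty$ when $L=\mu$. At the damping $\epsilon^{-1/2}=(2\sqrt\kappa-\sqrt{\kappa-1})\sqrt\mu$ of \cite[Theorem 3.1]{AGV}, both $\lambda$ and the heavy ball exponent found there equal $\mu(1+O(1/\kappa))$ in the present time scale.
\end{remark}

The proof has four steps. After collecting a priori bounds, we construct a control function $E$. We then prove that $E^2-(F^*)^2$ decays with exponent $\lambda$. Finally, we show that $E$ dominates $F(\theta)$ after a fixed delay.

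\begin{proof}
Step 1: A priori bounds. Along the local solution we have $r>0$. Set
\[
K=r|v|^2,\qquad X=\langle\nabla f,v\rangle,\qquad Y=F|\nabla F|^2,\qquad Q=F+\epsilon K.
\]
As in \cite{LT}, differentiation gives
\begin{equation}\label{dQ}
\dot r=-2K,\qquad \dot Q=-2K-2\epsilon K|v|^2.
\end{equation}
Since $r(0)=Q(0)=F_0$, it follows that $Q$ is non-increasing and
\begin{equation}\label{order}
F^*\le F\le Q\le r\le F_0.
\end{equation}
In particular $\epsilon|v|^2\le1$ and $\dot\theta$ is bounded, so the solution is global. It stays in the set where $D^2f\le LI$. Therefore
\begin{equation}\label{dX}
\dot W=-2rX,\qquad \epsilon\dot X=2Y-X-2\epsilon r\langle D^2f\,v,v\rangle\ge2Y-X-2\epsilon LK.
\end{equation}
Let $h(x)=x-(F^*)^2/x$ for $x>0$. From $F\le r$ and \eqref{PLF} we obtain
\begin{equation}\label{XY}
|X|\le2\sqrt{YK},\qquad 2Y\ge\mu h(F)\ge\mu(F-F^*).
\end{equation}

\medskip
Step 2: The control function. The derivative $\dot F=-(r/F)X$ contains the factor $r/F$, for which we have no uniform upper bound. We therefore replace $F-F^*$ by
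\begin{equation}\label{V}
V=\frac W{2r}+\frac{(Q-F^*)^2}{2Q}.
\end{equation}
Since $r\ge Q$,
\begin{equation}\label{Vup}
0\le V\le\frac{W+(Q-F^*)^2}{2Q}=F-F^*+\frac{\epsilon^2K^2}{2Q},
\end{equation}
and $V(0)=F_0-F^*$. Moreover, \eqref{dQ}--\eqref{dX} give
\begin{equation}\label{dV}
\dot V=-X+\frac W{r^2}K+\frac{Q^2-(F^*)^2}{2Q^2}\dot Q
\le-X-\frac{Q^2-F^2}{Q^2}K\le-X-\frac{\epsilon K^2}Q.
\end{equation}

Put $a=\epsilon(L+\mu)$ and $y=\epsilon\lambda=2\epsilon\mu/(1+a)$. Since $a\ge2\epsilon\mu$, we have $y<1$ and $y\le\sqrt{\epsilon\mu/2}$. Define
\[
Z=(1-y)V+a(Q-F^*)-\epsilon X,\qquad A=1+a-y,\qquad E=F^*+Z/A.
\]
Then $E(0)=F_0$. Adding \eqref{dQ}, \eqref{dX} and \eqref{dV} with these weights, we find
\begin{equation}\label{dZ}
\dot Z\le yX-2Y-2\epsilon\mu K-(1-y)\frac{\epsilon K^2}Q.
\end{equation}
By \eqref{XY},
\[
y|X|\le\sqrt{2\epsilon\mu YK}\le\tfrac38(2Y+2\epsilon\mu K),\qquad 2Y+2\epsilon\mu K\ge\mu(Q-F^*).
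\]
As $A\le1+a=2\mu/\lambda$, inequality \eqref{dZ} implies
\begin{equation}\label{dE1}
\dot E\le-\frac{5\lambda}{16}(Q-F^*)\le0.
\end{equation}

We also have $E\ge F^*$. Otherwise there would be $\gamma>0$ with $Z\le-\gamma$ for all large $t$. Since $Z\ge-\epsilon X$, this would force $\dot W=-2rX\le-2F^*\gamma/\epsilon$ for all large $t$, which is impossible because $W\ge0$.

\medskip
Step 3: Decay of $E$. By \eqref{Vup},
\[
A(E-F)\le\epsilon\Big(aK-X+(1-y)\frac{\epsilon K^2}{2Q}\Big).
\]
The function $h$ is concave, so $h(E)\le h(F)+2p(E-F)$ with $p=h'(F)/2\in(\frac12,1]$. Using \eqref{XY} and $\lambda A/\mu=2-2y/(1+a)$, we get
\[
\frac{\lambda A}2h(E)\le\Big(2-\frac{2y}{1+a}\Big)Y+py\Big(aK-X+(1-y)\frac{\epsilon K^2}{2Q}\Big).
\]
We add this to \eqref{dZ} and substitute $2\epsilon\mu=y(1+a)$. The terms in $K^2$ have a non-positive sum, and so
\[
A\Big(\dot E+\frac\lambda2h(E)\Big)\le-y\Big[\frac2{1+a}Y+\big(1+(1-p)a\big)K-(1-p)X\Big].
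\]
The product of the coefficients of $Y$ and $K$ in the bracket is at least $2(1-p)\ge(1-p)^2$. Hence these two terms add up to at least $2(1-p)\sqrt{YK}\ge(1-p)|X|$, and the bracket is non-negative. Thus $\dot E\le-\frac\lambda2h(E)$. Multiplying by $2E$ and integrating, we obtain
\begin{equation}\label{Edecay}
E(t)^2-(F^*)^2\le W(0)e^{-\lambda t}.
\end{equation}

\medskip
Step 4: Decay of $W$. Let $T=16/(5\lambda)$. Integrate \eqref{dE1} over $[t,t+T]$. Since $Q$ is non-increasing and $E\ge F^*$,
\[
Q(t+T)-F^*\le E(t)-E(t+T)\le E(t)-F^*.
\]
So $F(\theta(t+T))\le E(t)$, and \eqref{Edecay} gives $W(t+T)\le W(0)e^{-\lambda t}$. On $[0,T]$ we have $W\le W(0)$ by \eqref{order}. Altogether $W(t)\le e^{16/5}W(0)e^{-\lambda t}$ for all $t\ge0$, and $e^{16/5}<25$.
\end{proof}

\section{Discussion}
Under the PL condition, the ratio $F^*/F_0$ plays different roles in the two models. For the ODE system it can be removed from the rate altogether, for every $\epsilon$. For the algorithm, momentum creates an energy surplus of order $\eta$, while discretization can create a deficit of the same order. The two balance at $\beta^*=(L-\mu)/(L+\mu)$. Above this value one step size works for all starting points and shifts. Below it, any guarantee of the form ``$\eta<\eta^*$ implies convergence'' must let $\eta^*$ depend on the starting point.

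Three questions are not settled here. The first is the borderline value $\beta=\beta^*$, which depends on terms of order $\eta^2$. The second is the rate of the last iterate when $\zeta\ge1/6$. In that regime Theorem \ref{thm:above} gives summability of $f(\theta_k)-f^*$, but a linear rate only for the best iterate and only down to the level $f^*+c$. The third is the best exponent in \eqref{rate} for a fixed $\epsilon$. The numerical constants $25$ and $100$ have not been optimized.

\end{document}
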